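\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oes}{\textnormal{(\textbf{OESOM})}}
\newcommand{\poes}{\textnormal{(\textbf{P--OESOM})}}
\newcommand{\Os}{O_*}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}
\title[A lower bound for enriched second-order methods]{A $K^{-1/3}$ lower bound for orthant-based methods with strongly enriched Hessian information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M15, 65K05, 90C25, 90C60}

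\begin{abstract}
The orthant-wise enriched second-order method of De los Reyes, Loayza and Merino adds to the Newton matrix the generalized Hessian of a Huber regularization of the $\ell_1$--norm, whose parameter $\gamma$ is meant to be large. We study which convergence rate can hold uniformly in $\gamma$. For each large $K$ we construct a LASSO problem, with Hessian and solution bounded independently of $K$, on which the error after $K$ iterations from the origin is at least of order $K^{-1/3}$, for every $\gamma$ above a fixed power of $K$. The exact Hessian is used, and the Armijo rule (with constant below $1/2$) accepts every full step. For convex problems we prove an upper bound of the same order, independent of $\gamma$ and of the dimension, for runs from the origin with bounded matrices and iterates, steps bounded below and sufficient decrease. For a proximal version of the method on LASSO problems, started at the origin, the upper bound needs none of these conditions. Its worst-case rate over all $\gamma$ is therefore exactly $K^{-1/3}$, although without the enrichment it terminates in one step.
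\end{abstract}

\maketitle

\section{Introduction}

Penalization with the $\ell_1$--norm is a standard way of obtaining sparse solutions in regression, classification and optimal control. The penalty is linear on each orthant. One may therefore predict an orthant, take a Newton or quasi-Newton step, and project the result back onto that orthant \cite{AG,BCNO}.

De los Reyes, Loayza and Merino \cite{DLM} proposed to use also the curvature of the penalty, which is a Dirac mass at zero. Their method \oes{} approximates this mass by the generalized Hessian of a Huber function with parameter $\gamma$, and leaves the cost function unchanged. For large $\gamma$, they state a convergence theorem for steps that are bounded below, and a theorem on the eventual monotonicity of the active sets. In their experiments the method needs far fewer iterations than FISTA. An extension to composite penalties is given in \cite{DM}, with asymptotic rates in terms of a \L ojasiewicz exponent and with unspecified constants. Other orthant-based methods obtain global guarantees from a first-order safeguard \cite{GY,KNOW}. For proximal quasi-Newton methods, bounds of order $1/K$ are known \cite{KV,ST}, but their constants grow with the norm of the matrices, and hence with $\gamma$. We know of no earlier rate for the enriched method that is uniform in $\gamma$, and of no lower bound for it.

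This paper asks how fast the method can be guaranteed to converge when $\gamma$ is large. Let $\beta$ be the weight of the penalty, $L$ a bound for the Hessian and $R$ a bound for the $\ell_1$--norm of the solution. For $\beta\le LR$ and every large $K$, we construct a LASSO problem of dimension at most $K$ on which $K$ iterations from the origin leave an error in the cost of at least
\begin{equation}\label{eq:rate}
c\left(\frac{\beta^2LR^4}{K}\right)^{1/3},
\end{equation}
where $c>0$ is an absolute constant (Theorem \ref{T:lower}). The same problem serves for all $\gamma$ above a fixed power of $K$, and the exponent is the same if $\beta>LR$. For comparison, the errors of ISTA and FISTA on this problem are $O(LR^2/K)$ and $O(LR^2/K^2)$ \cite{BT09}. Even the subgradient method, in its mirror descent form on the $\ell_1$--ball, achieves $O((\beta+LR)R\sqrt{\log K/K})$ \cite{BT03}.

The slowness is caused by the enrichment itself. In our example the Hessian is exact and all full steps are accepted. The bound also holds for a proximal version, in which the enriched $\ell_1$--subproblem is solved exactly. Without the enrichment, that version solves any LASSO problem in one step.

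We further show that \eqref{eq:rate} is the right order. For convex problems we prove a matching upper bound for all $\gamma>0$ (Theorem \ref{T:upper}). For \oes{} it requires bounded matrices and iterates, and the step-size and decrease conditions on which the convergence proof of \cite{DLM} rests. Our example satisfies these conditions. For the proximal version on LASSO problems no such condition is needed. Finally, the example limits what can be said about active sets. Its solution has two nonzero entries, and each of them is declared strongly active and released again at least of the order of $K^{2/3}$ times (Theorem \ref{T:active}).

Section 2 describes the two methods and the mechanism behind the results. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 deals with the active sets.

\subsection{Problem formulation}
Given $f:\reals^m\to\reals$ and $\beta>0$, we consider
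\begin{equation}\label{eq:P}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+\beta\norm{x}_1. \tag{\textbf{P}}
\end{equation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{x}_B^2=x^\top Bx$ and $t_+=\max\{t,0\}$.

\begin{assumption}\label{H:f}
The function $f$ is convex, $\nabla f$ is Lipschitz continuous with constant $L$, and \eqref{eq:P} has a solution $\bar x$ with $\norm{\bar x}_1\le R$.
\end{assumption}

By a \emph{LASSO problem} we mean the case $f(x)=\frac12\norm{Mx-\hat y}^2+\mathrm{const}$, with $A:=M^\top M$ positive definite.

Let $D_f(y,x)=f(y)-f(x)-\nabla f(x)^\top(y-x)$. Under Assumption \ref{H:f} we have \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
\norm{\nabla f(y)-\nabla f(x)}^2\le 2L\,D_f(y,x)\le L^2\norm{y-x}^2 .
\end{equation}
The optimality conditions read $\norm{\nabla f(\bar x)}_\infty\le\beta$ and $\nabla f(\bar x)^\top\bar x=-\beta\norm{\bar x}_1$. They give
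\begin{equation}\label{eq:gap0}
D_f(x,\bar x)\le\varphi(x)-\varphi(\bar x),\qquad \varphi(0)-\varphi(\bar x)=D_f(0,\bar x)\le \tfrac12LR^2 .
\end{equation}

\section{The enriched method and its proximal version}

We recall the definitions of \cite{DLM}. The orthant direction and the pseudo-gradient are
\[
z_i(x)=\begin{cases}\sign(x_i)&\text{if }x_i\ne0,\\ -\sign(\nabla_if(x))&\text{if }x_i=0,\ |\nabla_if(x)|>\beta,\\ 0&\text{otherwise,}\end{cases}
\]
\[
\widetilde\nabla_i\varphi(x)=\begin{cases}\nabla_if(x)+\beta z_i(x)&\text{if }z_i(x)\ne0,\\0&\text{otherwise.}\end{cases}
\]
At an iterate $x^k$ we put $g^k=\widetilde\nabla\varphi(x^k)$, and $\cS_k=\{i:z_i(x^k)=0\}$ is the \emph{strongly active set}. The Huber regularization $\norm{x}_{1,\gamma}$ is the separable function that vanishes at $0$ and has the partial derivatives $\gamma x_i/\max\{1,\gamma|x_i|\}$. Its generalized Hessian at $x^k$ is the diagonal matrix $\Gamma^k$ with
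\[
\Gamma^k_{ii}=\gamma\quad\text{if }|x_i^k|\le1/\gamma,\qquad \Gamma^k_{ii}=0\quad\text{otherwise.}
\]
Throughout the paper $x^0=0$, the parameter $\gamma>0$ is constant along the run, and $\sigma\in(0,\frac12)$ is fixed. We write
\[
\tilde d^k=x^{k+1}-x^k,\qquad \Delta_k=\varphi(x^k)-\varphi(x^{k+1}).
\]

\begin{algo}[\textbf{OESOM}]
In step $k$, choose a symmetric positive definite matrix $B^k$ and solve
\begin{equation}\label{eq:dir}
(B^k+\beta\Gamma^k)d^k=-g^k .
\end{equation}
Put $x^{k+1}=\mathcal P(x^k+s_kd^k)$, where $\mathcal P$ sets to zero each component whose sign differs from $z_i(x^k)$. The step $s_k$ is found by backtracking from $1$ until
\begin{equation}\label{eq:armijo}
\Delta_k\ge-\sigma\,(g^k)^\top\tilde d^k .
\end{equation}
\end{algo}

For each $i$, either $\tilde d_i^k=s_kd_i^k$, or the component is \emph{truncated} and $x_i^{k+1}=0$. In both cases $d_i^k\tilde d_i^k\ge0$ and $|\tilde d^k_i|\le|d^k_i|$. Both iterates lie in the closed orthant face defined by $z(x^k)$, on which the penalty is linear. Therefore
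\begin{equation}\label{eq:ident}
\Delta_k=-(g^k)^\top\tilde d^k-D_f(x^{k+1},x^k).
\end{equation}

\begin{remark}
The rule \eqref{eq:armijo} is printed in \cite{DLM} with $\sigma=1$. By \eqref{eq:ident}, no nonzero step passes that test when $f$ is strictly convex. We use the range of $\sigma$ that is customary for Newton methods.
\end{remark}

To separate the effect of the enrichment from those of the projection and the line search, we also consider an idealized method for LASSO problems.

\begin{algo}[\textbf{P--OESOM}]
In step $k$, put
\[
x^{k+1}=\operatorname*{argmin}_{x\in\reals^m}\ \varphi(x)+\tfrac\beta2\norm{x-x^k}_{\Gamma^k}^2 .
\]
\end{algo}

This is the proximal Newton method with the matrix $A+\beta\Gamma^k$.

The effect of $\Gamma^k$ is already visible for $m=1$ and $f(x)=\frac12x^2-(\beta+\varepsilon)x$, where $\bar x=\varepsilon>0$. As long as $x^k\le1/\gamma$, both methods (with $B^k=1$) move by $(\varepsilon-x^k)/(1+\beta\gamma)$. They need at least $\beta/\varepsilon$ steps to leave $[0,1/\gamma]$, whatever $\gamma$ is. In general, the quantity $\beta\gamma x_i^k$ adds up the past violations of the $i$--th optimality condition, and the component is released when this sum exceeds $\beta$. Such accumulation is well known from Bregman iterations and inverse scale space methods \cite{BMBO,OMDY}. The new feature here is that the whole sum is lost when a released component is sent back to zero. Our two bounds quantify how often this can happen.

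\section{Convergence analysis}

For \oes{} we need the following conditions on the first $K$ steps.

\begin{assumption}\label{H:run}
There is $\hat s>0$ such that, for $0\le k<K$,
\[
\norm{B^k}\le L,\qquad s_k\ge\hat s,\qquad \Delta_k\ge\sigma\max\big\{\norm{d^k}_{B^k}^2,\norm{\tilde d^k}_{B^k}^2\big\}.
\]
\end{assumption}

The first two conditions are contained in \cite[Assumptions 2 and 3]{DLM}, after enlarging $L$. The third follows, after decreasing $\sigma$, from the estimate $\Delta_k\ge\hat\mu\norm{d^k}^2$ used in the proof of \cite[Theorem 2]{DLM}. We assume it, and do not claim that it follows from \eqref{eq:armijo}.

In this section Assumption \ref{H:f} holds, and the iterates come either from \oes{} under Assumption \ref{H:run}, or from \poes{} on a LASSO problem. In the second case we set $B^k=A$, $d^k=\tilde d^k$, $s_k=\hat s=1$ and $\sigma=\frac14$. Define
\[
\eta_k=\sqrt{2L\Delta_k/\sigma},\qquad \Lambda=\max_{k<K}\norm{x^k}^2_{B^k},\qquad \Psi(x)=\frac{\beta\gamma}2\sum_i\min\{x_i^2,\gamma^{-2}\}.
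\]

\begin{lemma}\label{l:step}
For $0\le k<K$ the following statements hold.
\begin{enumerate}[(a)]
\item $\norm{B^kd^k}\le\eta_k$ and $\norm{\nabla f(x^{k+1})-\nabla f(x^k)}\le\eta_k$.
\item $s_k\big(\nabla f(x^k)^\top x^k+\beta\norm{x^k}_1\big)\le\Psi(x^k)-\Psi(x^{k+1})+\sqrt{\Lambda\Delta_k/\sigma}+2\Delta_k/\sigma$.
\item Suppose that $r:=-\nabla_if(x^k)-\beta>2\eta_k$. Then $|x_i^k|\le1/\gamma$, and either $\tilde d_i^k\ge\hat sr/(2\beta\gamma)$ or $x_i^k<0=x_i^{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$ and write $x'=x^{k+1}$. For both methods,
\[
-sd_ix_i\le\tfrac12\big(x_i^2-(x_i')^2\big)+sd_i\tilde d_i .
\]
Indeed, the right side exceeds the left by $\frac12\tilde d_i^{\,2}$, whether $\tilde d_i=sd_i$ or $x_i'=0$. We multiply by $\beta\gamma$ and sum over the indices with $|x_i|\le1/\gamma$. The terms of $\Psi$ that belong to the other indices are maximal at $x$, so they cannot increase. Hence
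\begin{equation}\label{eq:tele}
-s\beta\,d^\top\Gamma x\le\Psi(x)-\Psi(x')+s\beta\,d^\top\Gamma\tilde d .
\end{equation}

Consider \oes{} first. We have $\norm{Bd}^2\le L\norm d_B^2\le L\Delta/\sigma$. By \eqref{eq:armijo} and \eqref{eq:ident}, $D_f(x',x)\le\Delta/\sigma$, and \eqref{eq:coco} completes the proof of (a). The left side of (b) equals $sg^\top x=-sd^\top Bx-s\beta d^\top\Gamma x$. Thus (b) follows from \eqref{eq:tele} and the bounds
\[
|d^\top Bx|\le\sqrt{\Lambda\Delta/\sigma},\qquad \beta d^\top\Gamma\tilde d=-g^\top\tilde d-d^\top B\tilde d\le2\Delta/\sigma .
\]
In (c) we have $-g_i\ge r$, so \eqref{eq:dir} and (a) give $\beta\Gamma_{ii}d_i\ge r-\eta>r/2$. Therefore $\Gamma_{ii}=\gamma$ and $d_i\ge r/(2\beta\gamma)$. If $x_i\ge0$, then $z_i(x)=1$ and the component is not truncated. This proves (c).

For \poes{} there is $\zeta\in\partial\norm{\cdot}_1(x')$ with $(A+\beta\Gamma)d=-\nabla f(x)-\beta\zeta$. Using $\norm{x'}_1=\zeta^\top(x+d)$, we obtain
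\begin{equation}\label{eq:proxdec}
\Delta=\tfrac12\norm d_A^2+\beta d^\top\Gamma d+\beta(\norm x_1-\zeta^\top x),
\end{equation}
where all three terms are nonnegative. This gives (a). Part (c) follows as before, with $\nabla f(x)+\beta\zeta$ in place of $g$. The left side of (b) now equals $-d^\top Ax-\beta d^\top\Gamma x+\beta(\norm x_1-\zeta^\top x)$, and we conclude by \eqref{eq:tele} and \eqref{eq:proxdec}.
\end{proof}

Let $e_k=\varphi(x^k)-\varphi(\bar x)$, $E=\sum_{k<K}e_k$ and $H=1+\log K$. The errors $e_k$ are nonincreasing. Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:abel}
\sum_{k<K}(k+1)\Delta_k\le E,\qquad \sum_{k<K}\sqrt{\Delta_k}\le\sqrt{HE}.
\end{equation}

By Lemma \ref{l:step}, a violation has to return close to zero each time it has accumulated an amount of order $\beta$, and each change of the violation is paid for by a decrease of the cost. The next estimate combines these two facts.

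\begin{proposition}\label{p:sum}
Fix $i$ and $\varsigma\in\{-1,1\}$, and put $r_k=(-\varsigma\nabla_if(x^k)-\beta)_+$. Then
\[
\sum_{k<K}r_k\le C\Big(\beta+LR+\sqrt{LHE}+(\beta^2LE)^{1/4}K^{1/2}\Big),
\]
where $C$ depends only on $\sigma$ and $\hat s$.
\end{proposition}

\begin{proof}
Both methods are invariant under a change of sign of a variable, so let $\varsigma=1$. By \eqref{eq:coco} and \eqref{eq:gap0},
\[
r_k\le\norm{\nabla f(x^k)-\nabla f(\bar x)}\le\sqrt{2Le_0}\le LR .
\]
Call $k$ \emph{loaded} if $r_k>2\eta_k$. Cut $\{0,\dots,K-1\}$ into intervals by cutting after each index that is not loaded. For such an interval $I$ let $Q_I=\sum_{k\in I}r_k$.

By Lemma \ref{l:step}(c), along the loaded indices of $I$ the numbers $x_i^k$ increase and stay in $[-1/\gamma,1/\gamma]$. In particular, the alternative $x_i^k<0=x_i^{k+1}$ occurs for at most one of them. Discard that index, the last loaded index and the last index of $I$. The increments at the remaining indices add up to at most $2/\gamma$. Therefore
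\begin{equation}\label{eq:Q1}
Q_I\le4\beta/\hat s+3\max_{k\in I}r_k .
\end{equation}
In particular, the last interval contributes at most $4\beta/\hat s+3LR$.

Every other interval $I=\{a,\dots,b\}$ ends with $r_b\le2\eta_b$. Lemma \ref{l:step}(a) then gives $r_k\le2\sum_{l=k}^b\eta_l$ for $k\in I$. Put
\[
t_I=\sum_{l\in I}(l+1)^{-1/3},\qquad W_I=\sum_{l\in I}(l+1)\eta_l^2 .
\]
Since $l-a+1\le t_I(l+1)^{1/3}$ for $l\in I$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Q2}
Q_I\le2\sum_{l\in I}(l-a+1)\eta_l\le2t_I\sum_{l\in I}(l+1)^{1/3}\eta_l\le2t_I^{3/2}W_I^{1/2}.
\end{equation}
We combine \eqref{eq:Q1} and \eqref{eq:Q2}, and bound a minimum by the geometric mean:
\[
Q_I\le\min\big\{4\beta/\hat s,\,2t_I^{3/2}W_I^{1/2}\big\}+6\sum_{l\in I}\eta_l\le(8\beta/\hat s)^{1/2}\,t_I^{3/4}W_I^{1/4}+6\sum_{l\in I}\eta_l .
\]
Now $\sum_It_I\le\frac32K^{2/3}$. By \eqref{eq:abel}, $\sum_IW_I\le2LE/\sigma$ and $\sum_l\eta_l\le\sqrt{2LHE/\sigma}$. The assertion follows from H\"older's inequality.
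\end{proof}

\begin{theorem}[Upper bound]\label{T:upper}
Let Assumption \ref{H:f} hold and $x^0=0$. Consider \oes{} under Assumption \ref{H:run}, or \poes{} on a LASSO problem. Then, for every $\gamma>0$,
\[
\varphi(x^K)-\varphi(\bar x)\le C\left[\left(\frac{\beta^2LR^4}{K}\right)^{1/3}+\frac{\beta R+(LR^2+\Lambda)(1+\log K)}{K}\right].
\]
The constant $C$ depends only on $\sigma$ and $\hat s$, and it is absolute for \poes. For a LASSO problem with $B^k=A$ we have $\Lambda\le4LR^2$.
\end{theorem}

\begin{proof}
By convexity,
\[
e_k\le\big(\nabla f(x^k)^\top x^k+\beta\norm{x^k}_1\big)+\sum_i|\bar x_i|\big(-\sign(\bar x_i)\nabla_if(x^k)-\beta\big)_+ .
\]
We multiply by $s_k\in[\hat s,1]$ and sum over $k<K$. To the first term we apply Lemma \ref{l:step}(b) and \eqref{eq:abel}, noting that $\Psi(x^0)=0\le\Psi(x^K)$ and $\sum_k\Delta_k\le LR^2/2$. To the second we apply Proposition \ref{p:sum}. This gives
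\[
E\le C_1\Big[(\beta R+LR^2)+\sqrt{(LR^2+\Lambda)HE}+R(\beta^2LE)^{1/4}K^{1/2}\Big].
\]
One of the three terms in the bracket is at least $E/(3C_1)$. Solving for $E$ in each case, we get
\[
E\le C\big[\beta R+(LR^2+\Lambda)H+(\beta^2LR^4K^2)^{1/3}\big].
\]
It remains to use $e_K\le E/K$. For a LASSO problem, \eqref{eq:gap0} gives $\norm{x^k-\bar x}_A^2\le2e_0=\norm{\bar x}_A^2\le LR^2$, and hence $\Lambda\le4LR^2$.
\end{proof}

\section{The lower bound}

We first describe the idea. The solution is supported on two variables, labelled $+$ and $-$. The sum of their violations stays constant, while each violation swings slowly between zero and this sum. Each of the two variables is released just when its violation is about to vanish. The next step sends it back to zero, and the accumulation starts again. The swinging is produced by auxiliary variables, which we call \emph{timers}. They are released one after another, and each replaces its predecessor. Their release times can be prescribed by scaling their columns. A swing of height $n\delta$ made in $n$ small moves lowers the cost only by about $n\delta^2$, so it can be repeated many times.

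The substitution $x=(R/2)x'$, followed by division of the cost by $L(R/2)^2$, preserves both methods. It replaces $\beta$ by $2\beta/(LR)$ and $\gamma$ by $\gamma R/2$. We may therefore carry out the construction for
\[
L=1,\qquad R=2 .
\]
From now on $K$ is sufficiently large in terms of $\beta$ and $\sigma$.

\subsection{Construction of the problem}
The steps will be grouped into $J$ stages of length $\ell$. Put
\[
\ell=\lceil10^6\beta\rceil,\qquad\hat\beta=\beta/\ell\le10^{-6},\qquad J=\lceil K/\ell\rceil .
\]
We may assume $K\ge\ell$ and $\hat\beta J\ge1$. Let $n=2T$ be the smallest even integer with $n^3\ge128\hat\beta J$. Then $6\le n\le8(\hat\beta J)^{1/3}<J$. Define $\delta,h>0$ by
\begin{equation}\label{eq:delta}
\beta=\delta\big(\ell n(2n-1)-\tfrac32\big),\qquad h^2=n\delta .
\end{equation}
The factor of $\delta$ in the first equation lies between $\ell n^2$ and $2\ell n^2$, so
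\begin{equation}\label{eq:par}
\hat\beta/2\le nh^2\le\hat\beta,\qquad h\le10^{-3},\qquad32\delta^2J\le h^2/4 .
\end{equation}

Let $(\omega_j^+)_{j\in\mathbb Z}$ be the $2n$--periodic sequence whose values for $j=1,\dots,2n$ are
\begin{equation}\label{eq:wave}
1,\,3,\,\dots,\,2n-1,\ 2n-2,\,2n-4,\,\dots,\,2,\,0 .
\end{equation}
These values add up to $n(2n-1)$. Put $\omega_j^-=\omega^+_{j+n}$, so that $\omega_j^++\omega_j^-=2n-1$. For $T<j\le J$ define $q^j=(\rho_j,w_j)\in\reals^2$ by
\[
\rho_j=\delta(n+2\omega_j^+),\qquad w_{T+1}=\sqrt{h^2/4-\rho_{T+1}^2},\qquad w_{j+1}=w_j-\frac{\rho_j(\rho_{j+1}-\rho_j)}{w_j}.
\]

\begin{lemma}\label{l:q}
The vectors $q^j$ are well defined, their norms increase, and
\[
h^2/4\le\norm{q^j}^2\le h^2/2,\qquad\ip{q^j}{q^{j+1}-q^j}=0 .
\]
Moreover, $-h^2/2\le\ip{q^i}{q^i-q^j}\le36h^4-\delta^2(j-i)$ for $T<i\le j\le J$.
\end{lemma}

\begin{proof}
We have $h^2\le\rho_j\le5h^2\le h/4$ and $2\delta\le|\rho_{j+1}-\rho_j|\le4\delta$. Suppose that $w_j>0$ and $\norm{q^j}^2\ge h^2/4$, as is the case for $j=T+1$. Then $w_j\ge\sqrt3h/4\ge\rho_j$, so $|w_{j+1}-w_j|\le4\delta<w_j$ and $w_{j+1}>0$. The recursion expresses exactly the stated orthogonality. Hence
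\[
\norm{q^{j+1}}^2-\norm{q^j}^2=\norm{q^{j+1}-q^j}^2\in[4\delta^2,32\delta^2].
\]
Induction and \eqref{eq:par} give the bounds on the norms, and these imply the lower bound on the inner product.

All $w_j$ lie in $[\sqrt3h/4,h/\sqrt2]$, so $\theta:=w_i/(w_i+w_j)\in[\frac13,\frac23]$. Also $w_i^2-w_j^2\le24h^4-4\delta^2(j-i)$. Consequently
\[
\ip{q^i}{q^i-q^j}=\rho_i(\rho_i-\rho_j)+\theta(w_i^2-w_j^2)\le20h^4+16h^4-\tfrac43\delta^2(j-i).\qedhere
\]
\end{proof}

Define $\kappa_j>0$ by $\kappa_j^2=\frac1{12}h^2T^{1/3}j^{-4/3}$. Since $\sum_{j>T}j^{-4/3}\le3T^{-1/3}$, we have $\sum_{j>T}\kappa_j^2\le h^2/4$. The vector $Mx^k$ will follow the points $y^1,\dots,y^J\in\reals^{3+J-T}$ given by
\[
y^j=0\quad(j\le T),\qquad y^j=(h,\rho_j,w_j,\kappa_{T+1},\dots,\kappa_j,0,\dots,0)\quad(j>T).
\]
By Lemma \ref{l:q},
\begin{equation}\label{eq:y}
\tfrac54h^2\le\norm{y^j}^2\le\tfrac74h^2,\qquad\ip{y^{j-1}}{y^j-y^{j-1}}=0\qquad(T<j\le J).
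\end{equation}
For $i>T$ put $\nu_{ij}=\ip{y^i}{y^i-y^j}$. If $j\ge i$, then $\nu_{ij}=\ip{q^i}{q^i-q^j}$. For the other indices,
\begin{equation}\label{eq:nu}
\nu_{ij}\ge h^2\quad(j\le T),\qquad\nu_{ij}\ge(i-j)\kappa_i^2\quad(1\le j<i).
\end{equation}
For $j\le T$ the second bound follows from the first, because $i\kappa_i^2\le h^2$. For $T<j<i$ it follows from $\nu_{ij}=\ip{q^i}{q^i-q^j}+\sum_{j<l\le i}\kappa_l^2$ and $\norm{q^j}\le\norm{q^i}$.

The scale $\alpha_i>0$ of the timer $i\in\{T+1,\dots,J\}$ is defined by
\begin{equation}\label{eq:alpha}
\alpha_i\Big(\ell\sum_{j=1}^{i-1}\nu_{ij}-\tfrac12\nu_{i,i-1}\Big)=\beta .
\end{equation}
The expression in parentheses is at least $\frac\ell2\sum_{j<i}\nu_{ij}\ge\ell\max\{Th^2/2,\,i^2\kappa_i^2/6\}$. Since $\beta\le4\ell Th^2$ by \eqref{eq:par}, we obtain
\begin{equation}\label{eq:alphabound}
\alpha_i\le\min\big\{8,\ 288\,(T/i)^{2/3}\big\}.
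\end{equation}

We can now give the data. The variables are indexed by $+,-,T+1,\dots,J$, so $m\le K$. With a small number $\tau>0$, the columns $a_i$ of $M$ and a vector $b$ are
\begin{equation}\label{eq:data}
\begin{aligned}
a_+&=(h,-\tfrac12,0,\dots,0),& b_+&=T\delta,\\
a_-&=(h,\tfrac12,0,\dots,0),& b_-&=(7T-1)\delta,\\
a_i&=\alpha_iy^i,& b_i&=\alpha_i(1+i\tau)\norm{y^i}^2\qquad(T<i\le J).
\end{aligned}
\end{equation}
Let $A=M^\top M$, let $\mathbf 1$ be the vector of ones, and put
\[
f(x)=\tfrac12x^\top Ax-(b+\beta\mathbf 1)^\top x,\qquad v(x)=b-Ax=-\nabla f(x)-\beta\mathbf 1 .
\]
For $x\ge0$ we have $\varphi(x)=\frac12x^\top Ax-b^\top x$. A zero component of $x$ is strongly active if and only if $-2\beta\le v_i(x)\le0$.

We use the following convention. The symbol $\Os(t)$ denotes a quantity of norm at most $K^Ct$, where $C$ is an absolute constant that may change from line to line. The numbers $\delta,h,\kappa_i,\alpha_i$ and their reciprocals are $\Os(1)$; note that $\alpha_i\ge\beta/(4\ell Jh^2)$. We take
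\begin{equation}\label{eq:tau}
\tau=K^{-\vartheta_0},\qquad\gamma\ge\tau^{-2},
\end{equation}
where $\vartheta_0$ is an absolute constant, large compared with the finitely many exponents $C$ below. These exponents do not depend on $\vartheta_0$ or $\gamma$. Thus $\Os(\tau)$ is negligible against $K^{-C}$, and $\Os(1/\gamma)$ is negligible against $K^{-C}\tau$.

\begin{lemma}\label{l:problem}
The data \eqref{eq:data} define a LASSO problem with $\norm A\le1$ and $\norm{A^{-1}}=\Os(1)$. Its solution $\bar x$ has support $\{+,-\}$, and
\[
\norm{\bar x}_1\le2,\qquad\varphi(\bar x)\le-\tfrac32h^2,\qquad|\nabla_if(\bar x)|<\beta\quad(T<i\le J).
\]
\end{lemma}

\begin{proof}
The matrix $a_+a_+^\top+a_-a_-^\top$ has norm $\frac12$. By \eqref{eq:y}, \eqref{eq:alphabound} and $Th^2\le\hat\beta/2$,
\[
\sum_{i>T}\norm{a_i}^2\le\tfrac74h^2\cdot288^2\cdot3T\le217728\,\hat\beta<\tfrac12 .
\]
Hence $\norm A=\norm{MM^\top}\le1$. The last $J-T$ entries of $Mx$ are $\kappa_j\sum_{i\ge j}\alpha_ix_i$. Dividing by $\kappa_j$ and taking differences shows that $x_i=\Os(\norm{Mx})$ for each timer. The first two entries then give the same bound for $x_\pm$. So $M$ has full column rank and $\norm{A^{-1}}=\Os(1)$. In particular $b+\beta\mathbf 1=M^\top\hat y$ for some $\hat y$, and $f$ has the LASSO form.

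Let $\bar x$ vanish on the timers, and let
\[
\bar x_++\bar x_-=2-\tfrac1{2n},\qquad\bar x_--\bar x_+=2(3n-1)\delta .
\]
Both entries are positive, and $M\bar x=\big((2-\frac1{2n})h,\,(3n-1)\delta,\,0,\dots,0\big)$. Substitution gives $v_\pm(\bar x)=0$. For a timer $i$ we have $\frac{23}{12}h^2\le\ip{y^i}{M\bar x}\le2h^2+15h^4$. Together with \eqref{eq:y}, this gives $-\alpha_ih^2\le v_i(\bar x)<0$. Since $\alpha_ih^2\le8\beta/n<2\beta$, we get $|\nabla_if(\bar x)|<\beta$. Therefore $\bar x$ is the solution, and $\varphi(\bar x)=-\frac12\norm{M\bar x}^2\le-\frac12(\frac{23}{12})^2h^2\le-\frac32h^2$.
\end{proof}

\subsection{The reference points}
Put $p^j=0$ for $j\le T$. For $j>T$, let $p^j$ have the single nonzero entry $p^j_j=(1+j\tau)/\alpha_j$. In both cases $Mp^j=(1+j\tau)y^j$. Inserting \eqref{eq:data}, we find that $v_i(p^j)=\bar v_{ij}+\Os(\tau)$, where
\begin{equation}\label{eq:vbar}
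\bar v_{\pm,j}:=b_\pm-\ip{a_\pm}{y^j}=\begin{cases}b_\pm&\text{if }j\le T,\\ \delta\omega_j^\pm&\text{if }j>T,\end{cases}\qquad\quad\bar v_{ij}:=\alpha_i\nu_{ij}\quad(i>T).
\end{equation}
The variables that will be sent to zero at the beginning of stage $j$ are
\[
\cD_j=\{j-1\}\cup\big\{i\in\{+,-\}:\omega_j^i=0\big\}\quad(j\ge T+2),\qquad\cD_j=\emptyset\quad(j\le T+1).
\]

\begin{lemma}\label{l:ref}
\begin{enumerate}[(a)]
\item We have $\bar v_{ij}\ge-\beta$ for all $i$ and $j$. For each timer $i$, we have $\ell\sum_{j>i}(\bar v_{ij})_+\le\beta/2$.
\item Let $j>T$ and $F=\{j\}\cup\cD_j$. Then $v_j(p^j)=0$, $v_F(p^j)=\Os(\tau)$, and
\[
\big(A_{FF}^{-1}v_F(p^j)\big)_i\le v_i(p^j)\le-K^{-C}\tau\qquad(i\in\cD_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The number $\bar v_{ij}$ can be negative only for a timer $i<j$. In that case Lemma \ref{l:q} and \eqref{eq:alphabound} give $\bar v_{ij}\ge-4h^2\ge-\beta$. They also give
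\[
\ell\sum_{j>i}(\bar v_{ij})_+\le8\ell\,\frac{(36h^4)^2}{2\delta^2}=5184\,\ell\,(nh^2)^2\le5184\,\hat\beta\beta\le\beta/2 .
\]

(b) The equality $v_j(p^j)=0$ is immediate. For $j\ge T+2$, the orthogonality in \eqref{eq:y} gives $v_{j-1}(p^j)=-\tau\alpha_{j-1}\norm{y^{j-1}}^2$. For $i\in\cD_j\cap\{+,-\}$ we have $\ip{a_i}{y^j}=b_i$, so $v_i(p^j)=-j\tau b_i$.

It remains to prove the first inequality. Write $\cD=\cD_j$, and let $\hat A$ be the Schur complement of $A_{jj}$ in $A_{FF}$. The $\cD$--part of $A_{FF}^{-1}v_F(p^j)$ is $\hat A^{-1}v_\cD(p^j)$. The matrix $\hat A$ is positive definite with norm at most $1$, so the diagonal entries of $\hat A^{-1}$ are at least $1$. This settles the case $|\cD|=1$.

Otherwise $\cD=\{j-1,i\}$ with $i\in\{+,-\}$, and then $j\ge n$ and $\omega^i_{j-1}=2$. Using $\ip{a_i}{y^{j-1}}=b_i-2\delta$ and \eqref{eq:y}, we compute
\[
\frac{\hat A_{i,j-1}}{\alpha_{j-1}}=b_i-2\delta-b_i\frac{\norm{y^{j-1}}^2}{\norm{y^j}^2}=-2\delta+b_i\frac{\norm{y^j-y^{j-1}}^2}{\norm{y^j}^2}\le-2\delta+4(32\delta^2+\kappa_j^2)<0 .
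\]
Here we used $b_i\le4h^2$ and $\kappa_j^2\le h^2/(12j)\le\delta/12$. The inverse of the $2\times2$ matrix $\hat A$ therefore has positive entries, and the inequality follows.
\end{proof}

\subsection{The iterates}
We run either \poes, or \oes{} with $B^k=A$ and $s_k=1$. The line search is checked afterwards. Step $k$, which computes $x^{k+1}$, belongs to \emph{stage} $j=\lfloor k/\ell\rfloor+1$. Define
\[
F_k=\begin{cases}\emptyset&\text{if }j\le T,\\ \{j\}\cup\cD_j&\text{if }j>T\text{ and $k$ is the first step of the stage},\\ \{j\}&\text{otherwise.}\end{cases}
\]
We call $u_i^k=\beta\gamma x_i^k$ the \emph{charge} of the variable $i$. If $x^k\ge0$, then $\Gamma^k_{ii}=0$ exactly when $u_i^k>\beta$.

\begin{lemma}\label{l:one}
Let step $k$ belong to stage $j$. Suppose that $x^k\ge0$, that $x^k$ is within distance $\beta/2$ of one of the points $p^1,\dots,p^J$, and that $\{i:u_i^k>\beta\}=F_k$. Then, for both methods:
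\begin{enumerate}[(a)]
\item $x^{k+1}\ge0$ and $x^{k+1}=p^j+\Os(\tau)$.
\item If $i\in F_k\setminus\{j\}$, then $x_i^{k+1}=0$. If moreover $i\in\{+,-\}$, then $v_i(x^{k+1})<0$.
\item If $i\notin F_k$, then $u_i^{k+1}=\big(u_i^k+\bar v_{ij}+\Os(\tau)\big)_+$, with one exception: if $u_i^k=0$ and $v_i(x^k)\le0$, the charge may remain zero instead.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=F_k$, and let $Z$ be its complement. Note that $p^j_Z=0$. By Lemma \ref{l:ref}(a) and $\norm A\le1$, all entries of $v$ exceed $-2\beta$ within distance $\beta/2$ of a reference point.

Consider \oes. If $x_i^k>0$ or $v_i(x^k)>0$, then $z_i(x^k)=1$ and $-g_i^k=v_i(x^k)$. All other indices are strongly active. Since $A+\beta\Gamma^k\succeq A$, we have $d^k=\Os(1)$. The rows $Z$ of \eqref{eq:dir} then give $d_Z^k=\Os(1/\gamma)$. Hence $\hat x=x^k+d^k$ satisfies $\hat x_Z=\Os(1/\gamma)$. The rows $F$ give $v_F(\hat x)=0$, and so
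\begin{equation}\label{eq:xhat}
\hat x_F=p_F^j+A_{FF}^{-1}v_F(p^j)+\Os(1/\gamma).
\end{equation}
By Lemma \ref{l:ref}(b), $\hat x=p^j+\Os(\tau)$ and $\hat x_i\le-K^{-C}\tau$ for $i\in F\setminus\{j\}$. If $j>T$, then $\hat x_j>0$, because $p^j_j\ge1/8$. This proves (a) and the first part of (b). For $i\in F\cap\{+,-\}$ we have $A_{ii}\ge\frac14$ and $A_{i,j-1}=\alpha_{j-1}(b_i-2\delta)>0$. Thus
\[
v_i(x^{k+1})=\big(A(\hat x-x^{k+1})\big)_i=A_{ii}\hat x_i+A_{i,j-1}\hat x_{j-1}+\Os(1/\gamma)<0 .
\]
If $i\in Z$ and $z_i(x^k)=1$, row $i$ of \eqref{eq:dir} reads $\beta\gamma d_i^k=v_i(\hat x)$. Therefore $u_i^{k+1}=(u_i^k+v_i(\hat x))_+$. The strongly active components stay at zero. This proves (c).

Now consider \poes. Let $x^\circ$ minimize the objective of its subproblem over $x\ge0$. From $\varphi(x^\circ)\le\varphi(x^k)$ and $\norm{A^{-1}}=\Os(1)$ we get $x^\circ=\Os(1)$. The optimality conditions for $i\in Z$ are
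\begin{equation}\label{eq:kkt}
\beta\gamma x_i^\circ=\big(u_i^k+v_i(x^\circ)\big)_+ ,
\end{equation}
so $x_Z^\circ=\Os(1/\gamma)$. The vector $x_F^\circ$ minimizes $\varphi(\cdot,x_Z^\circ)$ over $x_F\ge0$. By Lemma \ref{l:ref}(b), $p_F^j$ minimizes $\varphi(\cdot,0)$ over the same set. Adding the two variational inequalities gives $\norm{x_F^\circ-p_F^j}\le\norm{A^{-1}}\norm{x_Z^\circ}$. Hence $x^\circ=p^j+\Os(1/\gamma)$.

In particular, all entries of $v(x^\circ)$ exceed $-2\beta$. As $u^k\ge0$, the point $x^\circ$ also satisfies the optimality conditions of the subproblem without the sign constraint. Thus $x^{k+1}=x^\circ$. For $i\in F\setminus\{j\}$, Lemma \ref{l:ref}(b) gives $v_i(x^\circ)<0$, which forces $x_i^\circ=0$. Part (c) follows from \eqref{eq:kkt}.
\end{proof}

The error terms in Lemma \ref{l:one} do not depend on how close $x^k$ is to a reference point. They are therefore not amplified from one step to the next.

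\begin{proposition}\label{p:traj}
For both methods, the hypotheses of Lemma \ref{l:one} hold for all $0\le k<K$.
\end{proposition}

\begin{proof}
They hold for $k=0$. Suppose that they hold at all steps before $k$. By Lemma \ref{l:one}(a), we only have to show that $\{i:u_i^k>\beta\}=F_k$. We follow each charge through the preceding steps. The errors in Lemma \ref{l:one}(c) add up to at most $K\Os(\tau)=\Os(\tau)$.

\emph{Timers.} During the stages $j<i$ we have $\bar v_{ij}\ge\alpha_i\kappa_i^2\ge K^{-C}$, by \eqref{eq:nu}. So the exception in (c) does not occur, and the charge of timer $i$ increases. By \eqref{eq:alpha}, its values before and after the last step of stage $i-1$ are
\[
\beta-\tfrac12\bar v_{i,i-1}+\Os(\tau)<\beta\qquad\text{and}\qquad\beta+\tfrac12\bar v_{i,i-1}+\Os(\tau)>\beta .
\]
After each step of stage $i$ we have $x_i\ge\frac18-\Os(\tau)>1/\gamma$. The first step of stage $i+1$ sets $x_i$ to zero, by Lemma \ref{l:one}(b). From then on its charge is at most $\beta/2+\Os(\tau)$, by Lemma \ref{l:ref}(a). This agrees with the definition of the sets $F_k$.

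\emph{The variables $i=\pm$.} Suppose that $x_i$ is set to zero in the first step of a stage $j$ with $\omega_j^i=0$. Its charge is $\Os(\tau)$ at the end of that stage. During the next $2n-1$ stages, its increments are, up to $\Os(\tau)$, the positive terms of \eqref{eq:wave} multiplied by $\delta$, each repeated $\ell$ times. Only the very first increment, of size $\delta$, can be lost through the exception in (c), because $v_i$ is positive afterwards. The last increment has size $2\delta$. By \eqref{eq:delta}, the charge before the last of these steps is at most
\[
\delta\big(\ell n(2n-1)-2\big)+\Os(\tau)=\beta-\delta/2+\Os(\tau)<\beta ,
\]
and the charge after it is at least
\[
\delta\big(\ell n(2n-1)-1\big)-\Os(\tau)=\beta+\delta/2-\Os(\tau)>\beta .
\]
So the charge first exceeds $\beta$ at the beginning of stage $j+2n$, as required. The first step of that stage sets it to zero again.

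It remains to consider the time before the first release. During the first $T$ stages the charges increase, and they reach $\ell Tb_\pm+\Os(\tau)$. From \eqref{eq:wave} and $n=2T$ we get
\[
Tb_+=\delta T^2=\delta\sum_{j=1}^T\omega_j^+,\qquad Tb_-=\delta(7T^2-T)=\delta\sum_{j=1-n}^T\omega_j^- .
\]
These are the charges that the two variables would have if they had been set to zero in the stages $0$ and $-n$, respectively, and had followed $\omega^\pm$ without loss. The preceding computation therefore applies to the first release as well.
\end{proof}

\begin{lemma}\label{l:accept}
For \oes, each of these $K$ full steps satisfies \eqref{eq:armijo}, and Assumption \ref{H:run} holds with $\hat s=1$.
\end{lemma}

\begin{proof}
We drop the index $k$. Put $G=\beta d^\top\Gamma\tilde d$, which is a sum of nonnegative terms, and $U=\norm d_A^2+G$. We claim that $\norm{d-\tilde d}_A^2\le\theta^2U$ with $\theta=\Os(\tau)$. In the notation of Lemma \ref{l:one}, $d-\tilde d=\hat x-x^{k+1}$.

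In the first step of a stage $j>T$ we have $d-\tilde d=\Os(\tau)$ and $\norm d_A=\norm{y^j-y^{j-1}}+\Os(\tau)\ge\kappa_j/2$. This gives the claim. In any other step no component in $F_k$ is truncated, so $d-\tilde d=\Os(1/\gamma)$. Both $x^k$ and $\hat x$ are then $p^j+\Os(\tau)$. By \eqref{eq:vbar}, $\bar v_{ij}\ge2\delta$ for some $i\in\{+,-\}$, and this index is not in $F_k$. Hence $\tilde d_i=d_i\ge\delta/(\beta\gamma)$ and $G\ge\delta^2/(\beta\gamma)$. The claim now follows from \eqref{eq:tau}.

By \eqref{eq:dir} and \eqref{eq:ident},
\[
-g^\top\tilde d=d^\top A\tilde d+G,\qquad\Delta=\tfrac12\norm d_A^2+G-\tfrac12\norm{d-\tilde d}_A^2\ge\tfrac12(1-\theta^2)U .
\]
Each of $-g^\top\tilde d$, $\norm d_A^2$ and $\norm{\tilde d}_A^2$ is at most $(1+\theta)^2U$. Since $\sigma<\frac12$, the required inequalities hold for large $K$.
\end{proof}

We now return to general $L$ and $R$.

\begin{theorem}[Lower bound]\label{T:lower}
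There are absolute constants $c,\vartheta>0$ with the following property. Let $\beta,L,R>0$ and $\sigma\in(0,\frac12)$, and let $K$ be sufficiently large in terms of $\sigma$ and $\beta/(LR)$. Then there is a LASSO problem with $m\le K$, $\norm A\le L$ and $\norm{\bar x}_1\le R$ such that, for $x^0=0$ and every $\gamma\ge K^\vartheta/R$:
\begin{enumerate}[(i)]
\item \oes{} with $B^k=A$ accepts $s_k=1$ for all $k<K$, and satisfies Assumption \ref{H:run};
\item both this method and \poes{} satisfy
\[
\varphi(x^K)-\varphi(\bar x)\ge c\left(\frac{\beta\min\{\beta,LR\}\,LR^4}{K}\right)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We normalize to $L=1$, $R=2$, and take $\vartheta=2\vartheta_0+1$, so that \eqref{eq:tau} holds. The data \eqref{eq:data} do not depend on $\gamma$, and they satisfy the stated bounds by Lemma \ref{l:problem}. Part (i) is Lemma \ref{l:accept}. By Proposition \ref{p:traj}, Lemma \ref{l:one}(a) and \eqref{eq:y},
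\[
\varphi(x^K)=\varphi(p^J)+\Os(\tau)=-\tfrac12\norm{y^J}^2+\Os(\tau)\ge-h^2 .
\]
Using Lemma \ref{l:problem}, \eqref{eq:par}, $n\le8(\hat\beta J)^{1/3}$ and $J\le2K/\ell$, we obtain
\[
\varphi(x^K)-\varphi(\bar x)\ge\frac{h^2}2\ge\frac{\hat\beta}{4n}\ge\frac1{32}\Big(\frac{\hat\beta^2}J\Big)^{1/3}\ge\frac1{32}\Big(\frac{\beta^2}{2\ell K}\Big)^{1/3}.
\]
Since $\ell\le3\cdot10^6\max\{1,\beta/2\}$, this is (ii).
\end{proof}

Theorems \ref{T:upper} and \ref{T:lower} together give the following result.

\begin{corollary}
Let $\beta\le LR$, $x^0=0$, and let $K$ be sufficiently large. For \poes, the supremum of $\varphi(x^K)-\varphi(\bar x)$ over all $\gamma>0$ and all LASSO problems with $\norm A\le L$ and $\norm{\bar x}_1\le R$ equals $(\beta^2LR^4/K)^{1/3}$, up to absolute constant factors. The same holds for the runs of \oes{} with $B^k=A$ that satisfy Assumption \ref{H:run}, with factors that depend on $\sigma$ and $\hat s$.
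\end{corollary}

\begin{remark}
The BFGS update leaves the exact Hessian of a quadratic function unchanged, so Theorem \ref{T:lower} also covers BFGS matrices with $B^0=A$. The smallest eigenvalue of $A$ tends to zero as $K$ grows, so the theorem is compatible with asymptotic linear rates on a fixed problem. The projection is active in our example. The sign condition in \cite[Proposition 1]{DLM}, which the algorithm does not enforce, is thus not satisfied.
\end{remark}

\begin{remark}
For \poes, a polynomially large $\gamma$ is necessary in Theorem \ref{T:lower}. Since $-\beta\Gamma^kd^k\in\partial\varphi(x^{k+1})$, the relations \eqref{eq:tele} and \eqref{eq:proxdec} give
\[
e_{k+1}\le\beta(d^k)^\top\Gamma^k(\bar x-x^{k+1})\le R\sqrt{\beta\gamma\Delta_k}+\Psi(x^k)-\Psi(x^{k+1}).
\]
By \eqref{eq:abel}, $E\le e_0+R\sqrt{\beta\gamma HE}$, and therefore $e_K\le(L+\beta\gamma H)R^2/K$. An error of order $K^{-1/3}$ thus requires $\gamma$ to be at least of order $K^{2/3}/\log K$. We have not tried to optimize $\vartheta$.
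\end{remark}

\begin{remark}
The loss comes from freezing $\Gamma^k$ during the step. Replace $\frac12\norm{x-x^k}^2_{\Gamma^k}$ in \poes{} by the Bregman distance $D(x,x^k)$ of $\norm{\cdot}_{1,\gamma}$, of which it is the quadratic model. The three-point identity of Chen and Teboulle \cite{CT} then gives $e_{k+1}\le\beta\big(D(\bar x,x^k)-D(\bar x,x^{k+1})\big)$. Hence $e_K\le\beta R/K$ for every $\gamma$.
\end{remark}

\section{Active set properties}

Theorem 3 of \cite{DLM} states that $\cS_k\subseteq\cS_{k+1}$ for large $k$, under a strict complementarity condition. It is argued there that the enrichment makes this regime begin earlier. In our example no increase of $\gamma$ has that effect.

\begin{theorem}[Repeated misidentification of the support]\label{T:active}
The solution of the problem in Theorem \ref{T:lower} has exactly two nonzero entries, and $|\nabla_if(\bar x)|<\beta$ at all other entries. Under the hypotheses of that theorem, for both methods and for each of the two indices $i$ in the support,
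\[
\#\{k<K:\ i\in\cS_k\setminus\cS_{k+1}\}\ge c'K^{2/3},
\]
where $c'>0$ depends only on $\beta/(LR)$.
\end{theorem}

\begin{proof}
The first statement is part of Lemma \ref{l:problem}. Let $i\in\{+,-\}$, and let $T<j<J$ be such that $\omega_j^i=0$. After the first step of stage $j$, Lemma \ref{l:one} gives $x_i=0$ and $-\Os(\tau)\le v_i<0$. Hence $i$ is strongly active. After the first step of stage $j+1$ we have $v_i=\delta+\Os(\tau)>0$, so $i$ is no longer strongly active. There are at least $\lfloor(J-1)/(2n)\rfloor$ such stages. The assertion follows from $n\le8J^{1/3}$ and $J\ge K/\ell$.
\end{proof}

\section{Conclusions}

Enriching the Newton matrix with the Huber curvature makes a small variable wait until its accumulated violation reaches $\beta$, and a single step can erase this accumulation. As a result, no bound better than $K^{-1/3}$ can hold uniformly in $\gamma$ and in the dimension, even for LASSO problems with exact Hessians and full steps. The exponent is attained by the proximal version on all LASSO problems, and by \oes{} on convex problems under Assumption \ref{H:run} and with bounded iterates.

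Our results concern a constant parameter $\gamma$ and the starting point $0$. They do not cover the reduced algorithm of \cite{DLM} with its adaptive choice of $\gamma$, and they leave open the exact worst case for moderate values of $\gamma$.

\end{document}
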